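# The Number of Abstract States Visited Replaces the Horizon in Cross-Scale Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

People can follow a slightly inaccurate rule of thumb for a long time without going far wrong. The Out-of-Distribution (OOD) generalization bound of Mustakim and Lehnert (2026) does not explain this ability, because it charges a Reinforcement Learning (RL) agent for every transition error along the horizon. We strengthen that bound for the same Partially Observable Markov Decision Processes (POMDPs), abstractions, and policy, with no added assumption. If the agent visits $\nu$ distinct abstract states in discounted expectation, then only its $\nu^2$ least accurate transitions matter. Beyond the first transition, their relative errors combine as a root sum of squares. The new bound never exceeds the old one and can be smaller by a factor proportional to the horizon. Up to constants, it also implies the worst-case Hellinger and multiplicative perturbation bounds, and it can be small when all three are vacuous. We prove a lower bound that holds for every learner and matches, up to a universal constant, for every distribution of error sizes. In particular, with $n$ abstract states, horizon $H$, and relative transition errors $\eta$, the worst-case normalized loss is $\Theta(\min\{1,\eta n,\eta\sqrt H\})$, where the previous bound gives $O(\eta H)$.

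## 1 Introduction

A driver who learned on a short practice road can cross a continent. Every stretch of the route handles a little differently from the practice road, yet the driver does not become steadily worse. The same few situations keep recurring, and the small errors made in them do not pile up. This article determines how such errors accumulate for an RL agent.

To make the question concrete, consider a *long road* POMDP. The agent observes only whether it is in its lane, on the verge, or in the ditch. It is trained on a uniform road and tested on a road of length $L$. There, each transition probability differs from training by a small fraction $\eta$, and one pothole leads to the ditch with probability $\eta$. Adding up the one-step errors gives a normalized loss bound of order $\eta L$. Variance arguments reduce the growth to $\eta\sqrt L$. Classical multiplicative perturbation bounds do not grow with $L$, but the pothole makes them vacuous because it has probability zero during training. Our bound gives $O(\eta)$ for every $L$.

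We work in the framework of Mustakim and Lehnert (2026), in which training and test tasks are different start-state distributions of one POMDP. Their main theorem bounds the test loss by approximation and OOD estimation errors, multiplied by the horizon. The number of abstract states does not appear in it explicitly. Our main result (Theorem 1) keeps their decomposition and replaces the horizon by a cutoff that depends on how many abstract states are visited. Theorem 2 shows that the resulting expression is optimal. Together, the theorems give a precise sense in which small abstract state spaces are both sufficient and necessary for tolerating a fixed relative error at every scale.

Section 2 fixes notation and states the earlier bound. Section 3.1 defines the two quantities that enter our bound, and Section 3.2 proves a simulation lemma for them. Section 3.3 presents the main result, and Section 3.4 presents the lower bound and its consequences. Section 4 discusses related work. All proofs are in Appendix A.

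## 2 Background

Consider a POMDP with finite observation and action sets, rewards in $[0,R_{\max}]$, and discount factor $\gamma\in(0,1)$. Write
$$V_{\max}=\frac{R_{\max}}{1-\gamma},\qquad H=\frac{\gamma}{1-\gamma}.$$
The test start-state distribution induces a Markov Decision Process (MDP) on the countable set $\mathcal H$ of observation-action histories, with expected rewards $r(h,a)$. A policy $\pi$ generates a trajectory $h_0,a_0,h_1,a_1,\dots$ in this MDP. Its return and its normalized Successor Representation (SR; Dayan, 1993) are
$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(h_t,a_t),\qquad d^\pi(h,a)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\mathbf 1[h_t=h,a_t=a].$$
These expectations refer to the test task, and $\pi^\star$ denotes an optimal test policy.

An abstraction is a map $\phi:\mathcal H\to\mathcal S^\phi$. We write $x_t=\phi(h_t)$, and $P(y\mid h,a)$ for the probability that the next history is mapped to $y$. Two MDPs on $\mathcal S^\phi$, both with rewards in $[0,R_{\max}]$, model the two tasks:
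$$M^\phi_{\rm train}=(r_{\rm train},P_{\rm train}),\qquad M^\phi_{\rm test}=(r_{\rm test},P_{\rm test}).$$
Our upper bounds hold however these MDPs are constructed. An abstract table is evaluated at a history $h$ through $\phi(h)$. Let $V$ be the optimal value function of $M^\phi_{\rm train}$, and let $\pi^\phi$ be an optimal policy of that MDP, that is, a policy that is greedy for $V$.

The approximation errors and OOD estimation errors are
$$\varepsilon_r^\phi=r-r_{\rm test},\quad \varepsilon_p^\phi=P-P_{\rm test},\quad \varepsilon_r^{\rm ood}=r_{\rm train}-r_{\rm test},\quad \varepsilon_p^{\rm ood}=P_{\rm train}-P_{\rm test}.$$
For each of them, let $\|\varepsilon\|_d=\sum_{h,a}d(h,a)\|\varepsilon(h,a)\|_1$. We collect the reward errors in
$$R_\pi=\frac{\|\varepsilon_r^\phi\|_{d^\pi}+\|\varepsilon_r^{\rm ood}\|_{d^\pi}}{1-\gamma}.$$
In this notation, Theorem 1 of Mustakim and Lehnert (2026) states that
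$$J(\pi^\star)-J(\pi^\phi)\le\sum_{\pi\in\{\pi^\star,\pi^\phi\}}\Big[R_\pi+V_{\max}\,\frac H2\big(\|\varepsilon_p^\phi\|_{d^\pi}+\|\varepsilon_p^{\rm ood}\|_{d^\pi}\big)\Big].\tag{1}$$
The loss never exceeds $V_{\max}$. Relative to this scale, the reward term has no horizon factor, but the transition term does. Hence (1) is informative only when the average transition error is $O(1/H)$.

## 3 Results

Beyond a constant factor, (1) cannot be improved using only the norms that appear in it (see Section 3.4). An improvement must distinguish a few severe errors from many mild ones. We first introduce a description of the errors that makes this distinction.

### 3.1 Successor-weighted error profiles

**Definition 1 (Error profile).** Fix a policy $\pi$, and let $P_1=P$ and $P_2=P_{\rm train}$. For $i\in\{1,2\}$, give each transition $(h,a,y)$ the *mass* and *relative error*
$$m_i=H\,d^\pi(h,a)\max\{P_i,P_{\rm test}\},\qquad e_i=\frac{|P_i-P_{\rm test}|}{\max\{P_i,P_{\rm test}\}}\in[0,1].$$
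Here the probabilities are evaluated at $(y\mid h,a)$, and $0/0=0$. The *error profile* is
$$\rho_i(s)=\inf\{\lambda\ge0:\ m_i(e_i>\lambda)\le s\},\qquad s\ge0,$$
where $m_i(e_i>\lambda)$ is the total mass of the transitions with $e_i>\lambda$. We write $\rho^\phi_\pi=\rho_1$ and $\rho^{\rm ood}_\pi=\rho_2$.

One unit of mass corresponds roughly to one time step. The profile lists relative errors from largest to smallest, so $\rho_i(s)$ is the error of the $s$-th least accurate transition. It vanishes for $s\ge 2H$, because the total mass is at most $2H$.

The set $\{s:\rho_i(s)>\lambda\}$ has length $m_i(e_i>\lambda)$. Therefore, for every continuous non-decreasing $F$ with $F(0)=0$,
$$\sum_{h,a,y}m_i\,F(e_i)=\int_0^\infty F(\rho_i(s))\,ds.\tag{2}$$
In particular, the transition terms of (1) are areas under the profiles:
$$H\|\varepsilon_p^\phi\|_{d^\pi}=\int_0^\infty\rho_\pi^\phi,\qquad H\|\varepsilon_p^{\rm ood}\|_{d^\pi}=\int_0^\infty\rho_\pi^{\rm ood}.\tag{3}$$

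**Definition 2 (Number of abstract states visited).** Let $\tau_z=\inf\{t:x_t=z\}$, with $\gamma^\infty=0$, and set
$$n_\pi=\sum_{z\in\mathcal S^\phi}\mathbb E_\pi[\gamma^{\tau_z}].$$

This is the total mass of the first-occupancy representation of Moskovitz et al. (2022), applied to abstract states. It satisfies $1\le n_\pi\le\min\{|\mathcal S^\phi|,1/(1-\gamma)\}$. Repeated visits add nothing to $n_\pi$, and rarely reached states add little.

For $k\ge1$ and a non-negative, non-increasing function $f$, define
$$\Lambda_k(f)=\int_0^1f+\Big(\int_1^kf^2\Big)^{1/2}.\tag{4}$$
Our bound replaces each area in (3) by $\Lambda_{n_\pi^2}$.

**Proposition 1 (Comparison of error measures).** For every profile $\rho$ and every $\nu\ge1$,
$$\Lambda_{\nu^2}(\rho)\le\min\Big\{\frac32\int_0^\infty\rho,\ \ \Big(2\int_0^\infty\rho^2\Big)^{1/2},\ \ \sqrt2\,\nu\,\rho(0)\Big\}.$$

The first expression is the one in (1). The second is, up to a constant, the square root of the accumulated squared Hellinger distance, because $(p-q)^2/\max\{p,q\}$ lies between $(\sqrt p-\sqrt q)^2$ and $4(\sqrt p-\sqrt q)^2$. With $\nu=|\mathcal S^\phi|$, the third is the expression found in multiplicative perturbation bounds.

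### 3.2 Removing the horizon from the simulation lemma

A transition error matters only to the extent that the transition changes the predicted value. Let
$$v=V/V_{\max},\qquad \Delta(h,y)=|v(y)-v(\phi(h))|.$$
We show that the total change along a test trajectory is controlled by the number of abstract states visited. The difficulty is that $V$ belongs to the training model, while the test sequence $x_t$ follows other dynamics and need not be Markov. The errors themselves can therefore create additional changes in value.

Fix a policy $\pi$ and a real number $K\ge1$. Let $\sigma$ be the first time $t$ at which $\{x_0,\dots,x_t\}$ has more than $K$ elements. Define $m_i^\sigma\le m_i$ by replacing $Hd^\pi(h,a)$ in Definition 1 with $\mathbb E_\pi\sum_{t<\sigma}\gamma^{t+1}\mathbf 1[h_t=h,a_t=a]$. The value-weighted error before time $\sigma$ is
$$\mathcal E=\sum_{i=1}^2\sum_{h,a,y}m_i^\sigma\,e_i\,\Delta\ \le\ 4H.$$

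**Lemma 1 (Variation of the training value along test trajectories).** We have $\mathbb E_\pi[\gamma^\sigma]\le n_\pi/K$. Moreover, for $i\in\{1,2\}$,
$$\sum_{h,a,y}m_i^\sigma\Delta^2\le1+3\mathcal E,\qquad \sum_{h,a,y}m_i^\sigma\Delta\le2n_\pi+3K\mathcal E.$$

We bound the largest errors using $\Delta\le1$, the intermediate errors using the first sum, and the smallest errors using the second. This gives an inequality with $\mathcal E$ on both sides, which can be solved for a suitable $K$. To state the outcome, define
$$\Gamma_\pi=\min\Big\{\frac12\int_0^\infty\big(\rho_\pi^\phi+\rho_\pi^{\rm ood}\big),\ \ \underbrace{14\,\Lambda_{n_\pi^2}(\rho_\pi^\phi)}_{\text{approximation error}}+\underbrace{14\,\Lambda_{n_\pi^2}(\rho_\pi^{\rm ood})}_{\text{OOD estimation error}}\Big\}.\tag{5}$$

**Lemma 2 (Simulation lemma for error profiles).** Every history-dependent policy $\pi$ satisfies
$$J(\pi)-\mathbb E[V(x_0)]\le R_\pi+V_{\max}\Gamma_\pi.$$
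For $\pi=\pi^\phi$, the same bound holds for the absolute value of the left side.

### 3.3 Out-of-distribution generalization over long horizons

**Theorem 1 (OOD generalization bound without a horizon factor).** For every POMDP, every pair of training and test start-state distributions, and every abstraction with a finite or countable abstract state space,
$$J(\pi^\star)-J(\pi^\phi)\le\sum_{\pi\in\{\pi^\star,\pi^\phi\}}\big(R_\pi+V_{\max}\Gamma_\pi\big).$$

By (3), the first entry of the minimum in (5) reproduces (1), so Theorem 1 is never weaker. The second entry is the new bound. By Proposition 1, it is always at most a constant multiple of the first, and Section 3.4.1 shows that it can be smaller by a factor of order $H$.

The second entry reads each profile only up to mass $n_\pi^2$. Transitions that are more accurate than these cost nothing more, however many of them the task contains. No mixing condition is needed. The training and test models may also have different supports, and the errors may depend on the entire history.

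### 3.4 Few abstract states are necessary and sufficient for tolerating errors at every scale

Each part of (4) is needed: the linear term, the root sum of squares, and the cutoff at the squared number of states.

**Theorem 2 (Matching lower bound).** Let $\gamma\in[1/2,1)$, let $n\ge3$ be an integer, and put $k=\min\{n^2,2H\}$. Let $f:[0,\infty)\to[0,1]$ be non-increasing. There exist a finite POMDP with two actions, one training and two test start-state distributions with pairwise disjoint supports, an abstraction with at most $n$ states, and abstract MDPs for the three tasks such that:

1. On both test tasks, the reward errors vanish, and $\rho^\phi_\pi\le f$ and $\rho^{\rm ood}_\pi\le f$ for every policy $\pi$.
2. Every policy $\pi$, including randomized and history-dependent policies, satisfies on at least one test task
$$J(\pi^\star)-J(\pi)\ge\frac{V_{\max}}{7200}\min\{1,\Lambda_k(f)\}.$$

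The lower bound applies to every learning algorithm, even one with unlimited training data. Choosing $f=\mathbf 1_{[0,\delta)}$ with $\delta\le1$ forces a loss of order $\delta V_{\max}$, while (1) is at most $2\delta V_{\max}$. This is why the norms in (1) do not suffice for an improvement.

**Corollary 1 (Worst-case loss and abstract state space size).** Take $\gamma,n,k,f$ as in Theorem 2. Let $\mathcal L$ be the supremum of $(J(\pi^\star)-J(\pi^\phi))/V_{\max}$ over instances with at most $n$ abstract states, no reward errors, and all four profiles of Theorem 1 bounded by $f$. Then
$$\frac1{7200}\min\{1,\Lambda_k(f)\}\le\mathcal L\le56\min\{1,\Lambda_k(f)\}.$$
In particular, for $f\equiv\eta$,
$$\mathcal L=\Theta\big(\min\{1,\ \eta n,\ \eta\sqrt H\}\big).$$

Relative errors of size $\eta$ are thus harmless at all horizons, in the worst case, exactly when $\eta n$ is small. This effect of the abstract state space size persists with infinite data and involves no prior over tasks.

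Theorem 1 also shows that the amount of training data need not grow with the test scale.

**Corollary 2 (Learning from finitely many transitions).** Let $n=|\mathcal S^\phi|<\infty$, let $\mathcal A$ be the action set, and let $p$ be the smallest positive entry of $P_{\rm train}$. Suppose the agent knows $r_{\rm train}$ and estimates each row of $P_{\rm train}$ by the frequencies in $c$ independent samples from that row. Assume
$$\eta=\sqrt{3\log(2n^2|\mathcal A|/\delta)/(cp)}\le1.$$
With probability at least $1-\delta$, the following holds simultaneously for all discount factors and test tasks. Any policy $\tilde\pi$ that is optimal in the estimated MDP satisfies
$$J(\pi^\star)-J(\tilde\pi)\le\sum_{\pi\in\{\pi^\star,\tilde\pi\}}\Big[R_\pi+14V_{\max}\Big(\Lambda_{n_\pi^2}(\rho_\pi^\phi)+4\Lambda_{n_\pi^2}(\rho_\pi^{\rm ood})+\sqrt2\,n_\pi\eta\Big)\Big].$$

#### 3.4.1 The long road example

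We now specify the task from the introduction. A latent state is a pair $(i,o)$ with position $i\in\mathbb Z$ and observation $o\in\{\text{lane},\text{verge},\text{ditch}\}$. Each step decreases $i$ by one. Rewards depend only on the observation and the action, and the agent never leaves the ditch. Fix $\eta\in(0,1/2]$. Outside the ditch, action $a$ has the following effect.

- At positions $i\le0$, it leads to the lane with probability $p_a\in[1/3,2/3]$, and otherwise to the verge.
- At positions $i\ge2$, the probability $p_a$ becomes $p_a\pm\eta/3$, with a sign that depends arbitrarily on $(i,a)$.
- At position $i=1$, it leads to the ditch with probability $\eta$, and otherwise behaves as at $i\le0$.

Training starts at $(0,\text{lane})$ and testing at $(L,\text{lane})$, with $L\ge2$ and $\gamma=1-1/L$. The abstraction keeps the last observation. For both abstract MDPs we use the dynamics at $i\le0$, so the OOD errors vanish.

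Transitions into the ditch have relative error one and total mass at most $\eta$. All other relative errors are at most $\eta$. Since $n_\pi\le3$,
$$\Lambda_{n_\pi^2}(\rho^\phi_\pi)\le2\eta+\sqrt8\,\eta\le5\eta.$$
The error measures compare as follows, in units of $V_{\max}$.

| Bound | Dependence on the profile | Long road |
|---|---|---|
| Mustakim and Lehnert (2026) | $\int\rho$ | $\Theta(\eta L)$ |
| Hellinger | $(\int\rho^2)^{1/2}$ | $\Omega(\eta\sqrt L)$ |
| Multiplicative | $\lvert\mathcal S^\phi\rvert\,\rho(0)$ | vacuous, since $\rho(0)=1$ |
| Theorem 1 | $\Lambda_{n_\pi^2}(\rho)$ | at most $140\eta$ for all $L$ |

By the triangle inequality, no other choice of $M^\phi_{\rm test}$ makes (1) smaller in this example.

## 4 Discussion

The closest work is that of Mustakim and Lehnert (2026), whose setting and error decomposition we adopt. They relate generalization to the number of abstract states through a corollary that assumes Dirichlet-distributed visitation frequencies and suppresses the dependence on $\gamma$. There, large abstractions are costly because some states remain unvisited during training. Corollary 1 identifies a different cost, which no amount of training removes.

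The simulation lemma goes back to Kearns and Singh (2002), and Lobel and Parr (2024) found its exact form under uniform $L_1$ errors. Like (1), our proof starts from the telescoping argument of Xie and Jiang (2020). Controlling errors through the total variance of the value function is also established practice (Azar et al., 2013; Wang et al., 2024). So is summing squared Hellinger distances along a trajectory (Jayram, 2009; see Zhang, 2026, Lemma C.2, for MDPs). The first sum in Lemma 1 is an estimate of this kind. On their own, these methods leave a worst-case factor $\sqrt H$. Avital et al. (2026) and Smirnov (2026) characterize the total variation distance between product measures up to constants. Distances between whole trajectories, however, tend to one when a fixed error persists, so they do not yield our cutoff.

Bounds of the form "number of states times relative error" are classical for stationary distributions (O'Cinneide, 1993) and for values of MDPs and stochastic games (Solan, 2003; Chatterjee, 2012). They compare finite Markov models with equal supports. In that special case, the term $\eta n$ in Corollary 1 is known, as is the use of a biased random walk to attain it. Solan and Vieille (2003) allow large perturbations of infrequent transitions, and Thiede et al. (2015) allow changes of support by using hitting probabilities. Both study finite, irreducible, time-homogeneous chains. Theorem 1 covers history-dependent errors, weights them by the test SR, and counts only the states that are visited.

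The second sum in Lemma 1 is a discrete local-time estimate, related to Doob's upcrossing inequality. For an unperturbed finite chain, a bound on the variation of a harmonic function by the number of states appears in Simon (2007). Expressions that sum the largest entries and take the root sum of squares of the rest are familiar from interpolation theory (Holmstedt, 1970; Montgomery-Smith, 1990). To our knowledge, the cutoff at $n_\pi^2$, the resulting loss bound, and the lower bound for every profile are new.

### 4.1 Limitations and future directions

Our optimality claim concerns bounds that depend on the profiles, the discount factor, and the number of abstract states. Bounds that use more information, such as exact Bellman residuals, return variances, or hitting probabilities, can be smaller on individual tasks. We have not optimized the constants.

The improvement comes from errors that are frequent but mild. If a full unit of mass has relative error near one, as can happen when a deterministic task is compressed heavily, then Theorem 1 is uninformative, and so is (1) up to a constant. Theorem 2 shows that such tasks require further structural assumptions.

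Finally, as in (1), the errors are weighted by test visitation frequencies and the abstraction is given. Learning an abstraction with a favourable profile remains open.

## 5 Conclusion

An agent that reuses an abstract policy on a larger task need not pay for its model's errors at every step. Its loss is controlled by its least accurate transitions, and the number of abstract states it visits determines how many of these count. Up to universal constants, Theorems 1 and 2 determine the worst-case loss for every error profile.

## Appendix A. Lemmas and proofs

For a kernel $Q$ and a function $g$ on $\mathcal S^\phi$, we write $Qg=\sum_yQ(y\mid h,a)g(y)$. We omit the arguments $(h,a)$ and the policy when they are clear. All time sums converge absolutely because of discounting.

### A.1 Comparison of error measures

**Proof of Proposition 1.** Let $I=\int_0^1\rho$. Since $\rho$ is non-increasing, $\rho(1)\le I$. Hence
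$$\int_1^{\nu^2}\rho^2\le I\int_1^\infty\rho\le\Big(\frac12\int_0^\infty\rho\Big)^2,$$
which gives the first bound. Also $I\le(\int_0^1\rho^2)^{1/2}$, so $\Lambda_{\nu^2}(\rho)\le(2\int_0^{\nu^2}\rho^2)^{1/2}$. This gives the other two bounds. ∎

### A.2 Variation of the training value

**Restatement of Lemma 1.** $\mathbb E[\gamma^\sigma]\le n_\pi/K$, $\ \sum m_i^\sigma\Delta^2\le1+3\mathcal E$, and $\sum m_i^\sigma\Delta\le2n_\pi+3K\mathcal E$.

**Proof.** If $\sigma<\infty$, then more than $K$ states $z$ have $\tau_z\le\sigma$. Thus $K\gamma^\sigma\le\sum_z\gamma^{\tau_z}$, which proves the first claim.

For the other claims, put
$$W(h,a)=\sum_y\big(|\varepsilon_p^\phi(y\mid h,a)|+|\varepsilon_p^{\rm ood}(y\mid h,a)|\big)\Delta(h,y),\qquad W_t=W(h_t,a_t).$$
Then $\mathcal E=\mathbb E\sum_{t<\sigma}\gamma^{t+1}W_t$.

*One-step inequality.* Let $\psi:\mathbb R\to\mathbb R$ be concave with $\psi(0)=0$, and non-decreasing and 1-Lipschitz on $[0,1]$. Choose a supergradient $\psi'(u)\in[0,1]$ for each $u\in[0,1]$. Set $g=\psi\circ v$ and
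$$D(x,y)=\psi'(v(x))\big(v(y)-v(x)\big)+\big(g(x)-g(y)\big).$$
Concavity gives $D\ge0$.

Let $x=\phi(h)$. Each of the two summands of $D(x,y)$ is at most $\Delta(h,y)$ in absolute value. Average over $y\sim P_{\rm test}$, then change the kernel to $P_{\rm train}$ in the first summand and to $P$ in the second:
$$\sum_yP_{\rm test}(y)D(x,y)\le\psi'(v(x))\big(P_{\rm train}v-v(x)\big)+g(x)-Pg+W.$$
Since rewards are non-negative, the Bellman optimality equation gives $\gamma P_{\rm train}v\le v(x)$ for every action. Equivalently, $\gamma(P_{\rm train}v-v(x))\le(1-\gamma)v(x)$. Concavity and $\psi(0)=0$ give $\psi'(v(x))v(x)\le g(x)$. Multiplying the last display by $\gamma$ therefore yields
$$\gamma\sum_yP_{\rm test}(y)D(x,y)\le g(x)-\gamma Pg+\gamma W.\tag{6}$$

*Telescoping.* Let $\tau$ be either $0$ or one of the times $\tau_z$. The event $\{\tau\le t<\sigma\}$ is determined by $h_t$, and $\mathbb E[g(x_{t+1})\mid h_t,a_t]=Pg$. Multiply (6) by $\gamma^t$, sum over $\tau\le t<\sigma$, and take expectations. The terms in $g$ telescope, and $0\le g\le\psi(1)$, so
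$$\mathbb E\sum_{\tau\le t<\sigma}\gamma^{t+1}\sum_yP_{\rm test}(y\mid x_t,a_t)D(x_t,y)\le\psi(1)\,\mathbb E[\gamma^\tau]+\mathbb E\sum_{\tau\le t<\sigma}\gamma^{t+1}W_t.\tag{7}$$

*Squared changes.* Take $\psi(u)=u-u^2/2$ and $\tau=0$. Then $D=\Delta^2/2$ and $\psi(1)=1/2$, so
$$\mathbb E\sum_{t<\sigma}\gamma^{t+1}\sum_yP_{\rm test}(y\mid x_t,a_t)\Delta(h_t,y)^2\le1+2\mathcal E.\tag{8}$$

*Absolute changes.* Fix $z$. Take $\tau=\tau_z$ and $\psi(u)=\min\{u,v(z)\}$, with supergradient $1/2$ at $u=v(z)$. Then $D(z,y)=|v(y)-v(z)|/2$. Dropping the non-negative terms with $x_t\ne z$ from (7) gives
$$\mathbb E\sum_{t<\sigma}\gamma^{t+1}\mathbf 1[x_t=z]\sum_yP_{\rm test}(y\mid x_t,a_t)\Delta(h_t,y)\le2\,\mathbb E[\gamma^{\tau_z}]+2\,\mathbb E\sum_{t<\sigma}\gamma^{t+1}\mathbf 1[\tau_z\le t]W_t.$$
For $t<\sigma$, at most $K$ states satisfy $\tau_z\le t$. Summing over $z$ gives
$$\mathbb E\sum_{t<\sigma}\gamma^{t+1}\sum_yP_{\rm test}(y\mid x_t,a_t)\Delta(h_t,y)\le2n_\pi+2K\mathcal E.\tag{9}$$

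Finally, $\max\{P_i,P_{\rm test}\}\le P_{\rm test}+|P_i-P_{\rm test}|$ and $\Delta^2\le\Delta$. Replacing $P_{\rm test}$ by this maximum in (8) or (9) therefore adds at most $\mathcal E$. Since $K\ge1$, both claims follow. ∎

### A.3 Proof of the OOD generalization bound

**Restatement of Lemma 2.** For every $\pi$, $J(\pi)-\mathbb E[V(x_0)]\le R_\pi+V_{\max}\Gamma_\pi$. For $\pi^\phi$, the bound holds in absolute value.

**Proof.** *Reduction to $\mathcal E$.* Telescoping up to time $\sigma$ gives
$$J(\pi)-\mathbb E[V(x_0)]=\mathbb E\sum_{t<\sigma}\gamma^t\big[(r+\gamma PV)(h_t,a_t)-V(x_t)\big]+\mathbb E\Big[\sum_{t\ge\sigma}\gamma^tr(h_t,a_t)-\gamma^\sigma V(x_\sigma)\Big].$$
The last bracket is zero if $\sigma=\infty$, and it is always at most $\gamma^\sigma V_{\max}$ in absolute value. In the first bracket,
$$r+\gamma PV-V(x)=(r-r_{\rm train})+\gamma(P-P_{\rm train})V+\big(r_{\rm train}+\gamma P_{\rm train}V-V(x)\big).$$
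The final term is non-positive for every action and zero for the actions of $\pi^\phi$. Hence the upper bounds below hold for every $\pi$, and they hold in absolute value for $\pi^\phi$. The reward differences contribute at most $R_\pi$.

The rows of $P-P_{\rm train}=\varepsilon_p^\phi-\varepsilon_p^{\rm ood}$ sum to zero, so in each row we may subtract a constant from $V$. Subtracting $V_{\max}/2$, telescoping without stopping, and using (3) gives the first entry of (5). Subtracting $V(x)$ instead gives $|(P-P_{\rm train})V|\le V_{\max}W$. By Lemma 1, for every $K\ge1$,
$$J(\pi)-\mathbb E[V(x_0)]\le R_\pi+V_{\max}\big(\mathcal E+n_\pi/K\big).\tag{10}$$

Write $\nu=n_\pi$ and $\Lambda=\Lambda_{\nu^2}(\rho_1)+\Lambda_{\nu^2}(\rho_2)$. If $\Lambda\ge1/14$, the second entry of (5) holds trivially, because $|J(\pi)-\mathbb E[V(x_0)]|\le V_{\max}$. Assume from now on that $\Lambda<1/14$.

*Splitting the errors.* Let
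$$\alpha_i=\rho_i(1),\quad\beta_i=\rho_i(\nu^2),\quad I_i=\int_0^1\rho_i,\quad S_i=\Big(\int_1^{\nu^2}\rho_i^2\Big)^{1/2}.$$
Then $\beta_i\le\alpha_i\le I_i$. Every transition satisfies
$$e_i\le(e_i-\alpha_i)_++\big(\min\{e_i,\alpha_i\}-\beta_i\big)_++\beta_i.\tag{11}$$
Using (2), define
$$A_i=\sum m_i(e_i-\alpha_i)_+=I_i-\alpha_i,\qquad Y_i=\nu\beta_i,$$
$$X_i=\Big(\sum m_i\big(\min\{e_i,\alpha_i\}-\beta_i\big)_+^2\Big)^{1/2}=\Big(\int_0^{\nu^2}\big(\min\{\rho_i,\alpha_i\}-\beta_i\big)^2\Big)^{1/2}.$$
Since $(u-\beta_i)^2+\beta_i^2\le u^2$ for $u\ge\beta_i$, integration over $[0,\nu^2]$ gives
$$X_i^2+Y_i^2\le\alpha_i^2+S_i^2\le(\alpha_i+S_i)^2.\tag{12}$$
Let $A,X,Y,\beta$ denote the sums of $A_i,X_i,Y_i,\beta_i$ over $i\in\{1,2\}$. By (12), $X\le\Lambda$ and $\beta\le Y\le\Lambda$.

*Solving for $\mathcal E$.* Multiply (11) by $m_i^\sigma\Delta$ and sum over transitions and over $i$. Use $\Delta\le1$ for the first term and the Cauchy–Schwarz inequality for the second. With $m_i^\sigma\le m_i$ and Lemma 1, we obtain
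$$\mathcal E\le A+X\sqrt{1+3\mathcal E}+\beta(2\nu+3K\mathcal E)\le A+X+2Y+\Big(\frac32X+3\beta K\Big)\mathcal E.$$
If $\beta>0$, choose $K=1/(9\beta)\ge1$. The coefficient of $\mathcal E$ is then at most $3/28+1/3<1/2$. Since $\mathcal E$ is finite, $\mathcal E\le2A+2X+4Y$. Also $\nu/K=9Y$. By (12) and $2^2+13^2\le14^2$,
$$\mathcal E+\nu/K\le2A+2X+13Y\le\sum_{i=1}^2\big[2(I_i-\alpha_i)+14(\alpha_i+S_i)\big]\le14\Lambda.$$
Substitution into (10) gives the second entry of (5). If $\beta=0$, then $\mathcal E\le2A+2X\le14\Lambda$ for every $K$, and we let $K\to\infty$ in (10). ∎

**Proof of Theorem 1.** Write
$$J(\pi^\star)-J(\pi^\phi)=\big(J(\pi^\star)-\mathbb E[V(x_0)]\big)+\big(\mathbb E[V(x_0)]-J(\pi^\phi)\big)$$
and apply Lemma 2 to each term. ∎

### A.4 Proof of the lower bound

Fix $\gamma,n,k,f$ as in Theorem 2. Let $I=\int_0^1f$ and $S=(\int_1^kf^2)^{1/2}$, so that $\Lambda_k(f)=I+S$. We use a one-step task when $I\ge S/24$, and a random walk otherwise. The next lemma chooses roughly how long the walk spends in each state.

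**Lemma 3.** Suppose $I<S/24$. There are $N\ge1$ and $w_1,\dots,w_N>0$, with partial sums $s_j=w_1+\dots+w_j$, such that
$$\sum_{j=1}^N\frac1{w_j}\le1,\qquad s_N\le\frac k{144},\qquad\sum_{j=1}^Nf(8s_j)\ge\frac S{24}.$$

**Proof.** Let $T=k/144$, $g(s)=\min\{f(8s),f(1)\}$, and $G=(\int_0^Tg^2)^{1/2}$. Since $g$ is non-increasing,
$$G^2\ge\frac1{18}\int_0^{k/8}g^2=\frac1{144}\int_0^k\min\{f,f(1)\}^2\ge\frac{S^2}{144}>0.$$
Put $N=\lfloor G^{-1}\int_0^Tg\rfloor$. For $0\le j\le N$, let $s_j\in[0,T]$ be the smallest point with $\int_0^{s_j}g=jG$. Set $w_j=s_j-s_{j-1}$ for $j\ge1$.

The Cauchy–Schwarz inequality gives $G^2\le w_j\int_{s_{j-1}}^{s_j}g^2$. Dividing by $w_jG^2$ and summing proves $\sum_j1/w_j\le1$.

The points $s_j$ divide $[0,T]$ into $N+1$ intervals, the last possibly degenerate. On each interval, $g$ has integral at most $G$ and is bounded by its value at the left endpoint. Hence $G^2\le G\sum_{j=0}^Ng(s_j)$. Since $g(0)=f(1)\le I<S/24$,
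$$\sum_{j=1}^Nf(8s_j)\ge G-g(0)\ge\frac S{12}-\frac S{24}=\frac S{24}.$$
In particular, $N\ge1$. ∎

**Proof of Theorem 2.**

**Case 1: $I\ge S/24$.** For a large integer $N$, let $b_j=f(2j/N)$ for $1\le j\le N$, and let $\bar b$ be their mean. As $N\to\infty$, $\bar b\to\frac12\int_0^2f\ge I/2$. Fix $N$ with $\bar b\ge I/4$.

*The POMDP.* The start states are triples $(\theta,\xi,j)$ with $\theta\in\{0,1,-1\}$, $\xi\in\{1,-1\}$, and $1\le j\le N$. They give reward zero and reveal only $(\xi,j)$. There are also two observable absorbing states, *win* and *lose*, with per-step rewards $R_{\max}$ and $0$. From a start state, action $a\in\{1,-1\}$ leads to win with probability $(1+\theta\xi ab_j)/2$, and otherwise to lose.

Each task fixes $\theta$ and draws $(\xi,j)$ uniformly. Training uses $\theta=0$, and the test tasks use $\theta=\pm1$. The abstraction has the three states start, win, and lose. Averaging over start states gives the same abstract MDP for all three tasks, with winning probability $1/2$. Only $\varepsilon_p^\phi$ can be non-zero.

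*The profile.* Under any policy, transitions from start histories with index $j$ have relative error at most $b_j$ and total mass at most $2/N$. A relative error above $f(s)$ requires $2j/N<s$. Such transitions have total mass at most $s$, so $\rho_\pi^\phi(s)\le f(s)$.

*The loss.* On each test task, choosing $a=\theta\xi$ earns $\gamma V_{\max}(1+\bar b)/2$. Any fixed policy earns $\gamma V_{\max}/2$ on average over the two test tasks. On one of them, its loss is therefore at least
$$\gamma V_{\max}\bar b/2\ge V_{\max}I/16\ge V_{\max}\Lambda_k(f)/400.$$

**Case 2: $I<S/24$.** Take $N,w_j,s_j$ from Lemma 3, and note that each $w_j\ge1$. By the Cauchy–Schwarz inequality, $N^2\le s_N\sum_j1/w_j\le n^2/144$. Hence $2N+3\le5N\le n$.

*Two walks.* Let $b_j=f(8s_j)/2$ for $1\le j\le N$. Define
$$\ell_0=\ell_N=1,\qquad\ell_j=1/w_j\ \ (0<j<N),\qquad\ell_j'=\ell_j\prod_{1\le i\le j}(1-b_i)\ \ (0\le j\le N).$$
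The *plain walk* on $\{0,\dots,N+1\}$ is absorbed at both ends. From an interior state $j$, it moves up with probability $\ell_{j-1}/(\ell_{j-1}+\ell_j)$, and otherwise down. The *tilted walk* uses $\ell'$ in place of $\ell$, so it moves up with probability $\ell_{j-1}/(\ell_{j-1}+(1-b_j)\ell_j)$.

Tilting multiplies the upward probability by a factor in $[1,1/(1-b_j)]$ and the downward probability by a factor in $[1-b_j,1]$. Both relative errors at state $j$ are thus at most $b_j$.

Let $Z=\sum_{i=0}^N\ell_i\le3$ and $u(j)=Z^{-1}\sum_{i<j}\ell_i$. Define $Z'$ and $u'$ from $\ell'$ in the same way. Then $u$ is harmonic for the plain walk and $u'$ is harmonic for the tilted walk. They agree at both ends. Put $B=1-\prod_{j=1}^N(1-b_j)$. Since $Z-Z'\ge\ell_N-\ell_N'=B$,
$$u'(1)-u(1)=\frac1{Z'}-\frac1Z\ge\frac B9.\tag{13}$$
Moreover, $\ell'_i\ge(1-B)\ell_i$ and $Z'\le Z$ imply $1-u'(j)\ge(1-B)(1-u(j))$. Hence
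$$u'(j)-u(j)\le B\quad\text{for all }j.\tag{14}$$

From an interior state $j$, the tilted walk steps up and reaches $N+1$ before returning to $j$ with probability
$$\frac{\ell'_{j-1}}{\ell'_{j-1}+\ell'_j}\cdot\frac{\ell_j'}{\sum_{i\ge j}\ell_i'}\ \ge\ \frac{\ell_{j-1}}{\ell_{j-1}+\ell_j}\cdot\frac{\ell_j}2.$$
Here we used $\ell_i'/\ell_j'\le\ell_i/\ell_j$ for $i\ge j$, and $\sum_{i\ge1}\ell_i\le2$. The expected number of visits to $j$ is therefore at most $2(1/\ell_{j-1}+1/\ell_j)$. Since $1/\ell_i\le w_i$ for $1\le i\le N$,
$$\mathbb E[\text{number of visits to }\{1,\dots,j\}]\le2(1+s_{j-1}+s_j)\le4s_j.\tag{15}$$

*The POMDP.* There are $2N+3$ observations: a root, two copies of $\{1,\dots,N\}$, and the two ends, which the copies share. A latent state consists of an observation and a hidden constant $\theta\in\{0,1,2\}$. At the root, action $a\in\{1,2\}$ enters state $1$ of copy $a$. Actions have no effect elsewhere. Copy $a$ follows the tilted walk if $a=\theta$, and the plain walk otherwise. The reward is zero at the root and $R_{\max}u(j)$ at state $j$.

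All tasks start at the root. Training uses $\theta=0$, and the test tasks use $\theta=1$ and $\theta=2$. The abstraction keeps the last observation. For each $\theta$, the observations form an exact MDP, which we take as the abstract MDP. Only $\varepsilon_p^{\rm ood}$ can be non-zero.

*The profile.* Errors occur only in the tilted copy. Each visit contributes mass at most two. By (15), under any policy, transitions out of its states $1,\dots,j$ have total mass at most $8s_j$. A relative error above $f(s)$ at state $j$ requires $8s_j<s$. Hence $\rho_\pi^{\rm ood}(s)\le f(s)$.

*The loss.* Let $j_t$ be the position of a walk started at $1$, and let $\zeta$ be an independent time with $\Pr(\zeta=t)=(1-\gamma)\gamma^t$. Entering a copy earns $\gamma V_{\max}\mathbb E[u(j_\zeta)]$. For the plain walk, $\mathbb E[u(j_\zeta)]=u(1)$.

For the tilted walk, (15) and $k\le2H$ show that $j_\zeta$ is interior with probability at most
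$$4(1-\gamma)s_N\le(1-\gamma)k/36\le1/18.$$
By (13), (14), and the harmonicity of $u'$,
$$\mathbb E[u(j_\zeta)]\ge u'(1)-B/18\ge u(1)+B/18.$$
The first observation is the same in both test tasks. On one of them, any given policy therefore enters the plain copy with probability at least $1/2$. Its loss there is at least $\gamma V_{\max}B/36\ge V_{\max}B/72$.

Finally, $\sum_jb_j\ge S/48\ge\Lambda_k(f)/50$, because $\Lambda_k(f)<25S/24$. Hence
$$B\ge1-e^{-\sum_jb_j}\ge\frac12\min\Big\{1,\sum_jb_j\Big\}\ge\frac1{100}\min\{1,\Lambda_k(f)\}.$$
This gives the constant $1/7200$. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 1.** The lower bound is Theorem 2 applied to $\pi^\phi$. For the upper bound, each profile $\rho$ vanishes beyond $2H$, and $n_\pi\le n$. Thus $\Lambda_{n_\pi^2}(\rho)\le\Lambda_k(f)$. Theorem 1 has four such terms, each with coefficient $14$, and the normalized loss is at most one. For $f\equiv\eta$, the value $\Lambda_k(f)=\eta(1+\sqrt{k-1})$ lies between $\eta\sqrt k$ and $\eta\sqrt{2k}$. ∎

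**Proof of Corollary 2.** Let $\tilde P$ be the estimate. For $\eta\le1$, the Chernoff bound states that a binomial variable with mean $\mu$ deviates from $\mu$ by more than $\eta\mu$ with probability at most $2e^{-\eta^2\mu/3}$. Zero entries are estimated exactly. By a union bound, with probability at least $1-\delta$,
$$|\tilde P-P_{\rm train}|\le\eta P_{\rm train}\quad\text{entrywise}.$$
This event does not depend on $\gamma$ or on the test task.

Let $\kappa(q,q')=\min\{q,q'\}/\max\{q,q'\}$, with $\kappa(0,0)=1$. Then $\kappa(q,q'')\ge\kappa(q,q')\kappa(q',q'')$, so the relative error $1-\kappa$ satisfies the triangle inequality. Replacing $P_{\rm train}$ by $\tilde P$ therefore raises each relative error $e_2$ by at most $\eta$. It also at most doubles each mass $m_2$. With $\rho=\rho_\pi^{\rm ood}$, the new profile satisfies $\tilde\rho(s)\le\rho(s/2)+\eta$.

Put $k=n_\pi^2$, $I=\int_0^1\rho$, and $S=(\int_1^k\rho^2)^{1/2}$. Then
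$$\int_0^1\rho(s/2)\,ds\le2I,\qquad\int_1^k\rho(s/2)^2\,ds\le\rho(1/2)^2+2S^2\le4I^2+2S^2.$$
Since $\Lambda_k$ is monotone and subadditive, $\Lambda_k(\tilde\rho)\le4\Lambda_k(\rho)+\sqrt2\,n_\pi\eta$. Now apply Theorem 1 with the estimated MDP as the training MDP. ∎

## References

- A. Avital, A. Kontorovich, R. Vershynin, and G. Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.
- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.
- K. Chatterjee. Robustness of structurally equivalent concurrent parity games. *FoSSaCS*, 2012. arXiv:1107.2009.
- P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 5, 1993.
- T. Holmstedt. Interpolation of quasi-normed spaces. *Mathematica Scandinavica*, 26, 1970.
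- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109, 1990.
- T. Moskovitz, S. R. Wilson, and M. Sahani. A first-occupancy representation for reinforcement learning. *ICLR*, 2022. arXiv:2109.13863.
- N. Mustakim and L. Lehnert. Smaller abstract state spaces enable cross-scale generalization in reinforcement learning. arXiv:2605.20272, 2026.
- C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.
- R. S. Simon. The structure of non-zero-sum stochastic games. *Advances in Applied Mathematics*, 38, 2007.
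- G. Smirnov. TV between Bernoulli products, up to constants. arXiv:2609.19222, 2026.
- E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16, 2003.
- E. Solan and N. Vieille. Perturbed Markov chains. *Journal of Applied Probability*, 40, 2003. arXiv:math/0306248.
- E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36, 2015. arXiv:1410.1431.
- Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: a theoretical comparison. *UAI*, 2020.
- M. Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
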